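# An effective potential for fixation and sojourn times in multi-player games with switching environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Moran process with two types and exponential fitness, in which an $n$-player game is switched by an irreducible Markov chain on $m$ states. We prove that fixation probabilities and mean sojourn times agree with those of an explicit birth-death process in a constant environment, up to a factor $(Ne^{s_{\max}}/\mu_{\min})^{C}$. Here $N$ is the population size, $s_{\max}$ bounds the selection coefficients, $\mu_{\min}$ is the smallest positive transition probability of the environment, and $C$ depends only on $n$ and $m$. No separation of time scales is assumed. For games that pull in opposite directions except at simple shared equilibria, and for switching time scales $1\ll T=O(N)$, a single mutant fixates with probability $T^{-(\theta+o(1))N/T}$ and in conditional mean time $N\,T^{(\theta^\star+o(1))N/T}$, with explicit exponents. Finally, if the number of players is unrestricted, two environments suffice to give the exponential rates of these two quantities any prescribed continuous shapes on a compact range of switching periods, up to offset, scale and an arbitrarily small error.

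## 1 Introduction

In a constant environment, the competition of two types in a finite population is governed by a potential: the cumulative sum of the logarithms of the death-to-birth ratios. Its highest point controls the fixation probability of a mutant, and its deepest well controls the time to fixation. This structure underlies the large-population theory of evolutionary games [1].

The structure is lost when the environment switches at random. Ashcroft, Altrock and Galla [2] derived matrix recursions for fixation probabilities and times, and proposed averaged rates as an approximation for fast switching. Baron and Galla [3] extended the recursions to sojourn times and applied them to three-player games. For $N=50$ they found that the conditional fixation time has a minimum in the switching parameters, while the fixation probability appeared monotone. The recursions are exact, but they do not show how the outcome depends on the games, the population size and the switching speed.

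Existing asymptotic results concern particular regimes. Semiclassical and matching calculations predict power laws in $N$, and a crossover to exponential behaviour, for the prisoner's dilemma under Gaussian noise [4] and for frequency-independent selection [5]. For epidemic models with a fixed switching rate per generation, Prodhomme and Strickler [6] proved a power law for the extinction time that Bacaër [7] had conjectured. When switching is as fast as the individual events, large deviations are described by a Hamiltonian given by a Perron eigenvalue [8, 9]. Random walks on strips also have a potential, defined by a non-local matrix recursion [10].

The aim of this paper is to give one explicit description that is valid across switching speeds. There are three main results.

- Theorem 1 reduces the switching model to a constant environment. The potential is built from local zeros of the familiar Perron Hamiltonian. What is new is the error bound, which holds at every $N$ and for every irreducible switching matrix. For bounded selection, the error in the logarithm of each quantity is $O(\log(N/\mu_{\min}))$.
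- Theorem 2 evaluates the outcome for slow switching. For a class of conflicting games, which includes the example of [3], it gives exact exponents throughout the crossover from exponential to power-law behaviour.
- Theorem 3 shows that, with enough players, the exponential rates of the fixation probability and the fixation time can approximate arbitrary shapes as functions of the switching period.

The proof of Theorem 1 writes the stationary weights of a recurrent version of the process as products of non-negative matrices that count spanning forests. Such products can be estimated without a spectral gap, which is why no separation of time scales is needed.

Section 2 defines the model. Section 3 states the results on the potential, and Section 4 applies them to specific games and to the role of the switching period. Section 5 concludes. The proofs of the theorems are in the Supplement.

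## 2 Model definition

### 2.1 Birth-death dynamics and environmental switching

We use the model of [2, 3]. The population contains $i$ mutants (type $A$) and $N-i$ wildtypes (type $B$). We call $i$ the *level* and write $x=i/N$. The environment $\sigma$ lies in a set $S$ of $m$ states. Its transition matrix $\mu$ is irreducible, with stationary distribution $(\delta^\sigma)$ and smallest positive entry $\mu_{\min}$.

In one step the system moves from $(i,\sigma)$ to $(i\pm1,\sigma')$ with probability $\omega^\pm_{i,\sigma}\mu_{\sigma\sigma'}$. It moves to $(i,\sigma')$ with probability $\omega^0_{i,\sigma}\mu_{\sigma\sigma'}$, where $\omega^0=1-\omega^+-\omega^-$. The Moran rule with fitness $e^{\beta\pi}$ gives

$$
\omega^+_{i,\sigma}=\frac{x(1-x)e^{s}}{xe^{s}+1-x},\qquad 
\omega^-_{i,\sigma}=\frac{x(1-x)}{xe^{s}+1-x},\qquad 
s=s_{i,\sigma}=\beta\big(\pi_A^\sigma(i)-\pi_B^\sigma(i)\big). \tag{1}
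$$

Levels $0$ and $N$ are absorbing. Let $s_{\max}$ be the largest $|s_{i,\sigma}|$ with $0<i<N$, and put

$$
L=\log N+\log(1/\mu_{\min})+s_{\max}.
$$

We have $\omega^\pm\ge x(1-x)e^{-|s|}$ and $\omega^0\ge\min(x,1-x)$. Hence every positive transition probability out of an internal state is at least $e^{-2L}$.

### 2.2 Multi-player games

In environment $\sigma$, a player with $j$ mutants among its $n-1$ co-players receives $a_{j,\sigma}$ if it is of type $A$, and $b_{j,\sigma}$ otherwise. The payoffs in (1) are averages over co-players sampled without replacement. Thus $s_{i,\sigma}$ is a polynomial in $i$ of degree at most $n-1$.

For fixed games, $s_{i,\sigma}=s_\sigma(i/N)+O(1/N)$, and the deterministic flow is $\dot x=F_\sigma(x)$, where

$$
s_\sigma(x)=\beta\sum_{j=0}^{n-1}(a_{j,\sigma}-b_{j,\sigma})\binom{n-1}{j}x^j(1-x)^{n-1-j},
\qquad
F_\sigma(x)=\frac{x(1-x)(e^{s_\sigma(x)}-1)}{xe^{s_\sigma(x)}+1-x}. \tag{2}
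$$

## 3 Fixation probabilities, fixation times and sojourn times

For a start in $(i,\sigma)$, let $\varphi_{i,\sigma}$ be the fixation probability and $t_{i,\sigma;j}$ the mean number of steps spent on level $j$. Let $t^\star_{i,\sigma;j}$ be the same mean conditioned on fixation. The conditional fixation time is $t^\star_{i,\sigma}=\sum_{0<j<N}t^\star_{i,\sigma;j}$.

### 3.1 The effective potential

Write spr for the spectral radius. For $0<i<N$ define

$$
M_{i,\sigma}(g)=\omega^0_{i,\sigma}+\omega^+_{i,\sigma}e^{g}+\omega^-_{i,\sigma}e^{-g},
\qquad
H_i(g)=\log\operatorname{spr}\big(\operatorname{diag}(M_{i,\sigma}(g))\,\mu\big).
$$

The function $H_i$ is analytic, convex by Kingman's theorem [11], and tends to infinity in both directions. It is therefore strictly convex. Also $H_i(0)=0$, and $H_i'(0)$ is the averaged drift $\sum_\sigma\delta^\sigma(\omega^+_{i,\sigma}-\omega^-_{i,\sigma})$.

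Let $g_i$ be the other zero of $H_i$, with $g_i=0$ if the averaged drift vanishes. The set $\{H_i\le0\}$ is the segment between $0$ and $g_i$, and $H_i<0$ in its interior. It follows that $g_i$ depends continuously on the transition probabilities. Moreover, $M_{i,\sigma}>1$ outside the segment between $0$ and $-s_{i,\sigma}$, so

$$
|g_i|\le\max_\sigma|s_{i,\sigma}|. \tag{3}
$$

The *effective potential* and the associated resistances are

$$
V(j)=\sum_{i=1}^{j}g_i\quad(0\le j<N),\qquad R(a,b)=\sum_{a\le k<b}e^{V(k)}.
$$

For a function $f$ on an interval or a finite sequence, starting at $0$, we define the height of its barrier and the depth of its deepest well:

$$
U(f)=\max f-f(0),\qquad D(f)=\max_{k\le j\le l}\big[\min\{f(k),f(l)\}-f(j)\big].
$$

Both are 2-Lipschitz in the supremum norm.

### 3.2 Reduction to a constant environment

**Theorem 1.** *There is a constant $C=C(n,m)$ with the following property. For all $N\ge n$, all payoffs and $\beta$, every irreducible $\mu$, all $0<i,j<N$ and all $\sigma$, the two sides of each relation below differ by a factor of at most $e^{CL}$:*

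$$
\varphi_{i,\sigma}\approx\frac{R(0,i)}{R(0,N)},\qquad 1-\varphi_{i,\sigma}\approx\frac{R(i,N)}{R(0,N)}, \tag{4}
$$

$$
t_{i,\sigma;j}\approx e^{-V(j)}\,\frac{R(0,i\wedge j)\,R(i\vee j,N)}{R(0,N)},\qquad
t^\star_{i,\sigma;j}\approx t_{i,\sigma;j}\,\frac{R(0,j)}{R(0,i)}. \tag{5}
$$

*In particular, with constants depending only on $n$ and $m$,*

$$
\log\varphi_{1,\sigma}=-U(V)+O(L),\qquad \log t^\star_{1,\sigma}=D(V)+O(L). \tag{6}
$$

To the same accuracy, these are the classical formulae for the birth-death chain that steps up with probability $1/(1+e^{g_i})$ and down otherwise.

The error must depend on $\mu_{\min}$, since the initial environment decides the outcome as $\mu_{\min}\to0$. For fixed games and $\mu_{\min}\ge N^{-K}$, with $K$ fixed, the error factor is polynomial in $N$.

By (4) and (5), a single $A$ and a single $B$, each conditioned on taking over, have the same sojourn times up to a factor $e^{O(L)}$. The symmetry known for constant environments [1, 12] therefore survives to this accuracy.

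If the games and $\mu$ are fixed, let $g(x)$ be the zero computed from $x$ and the $s_\sigma(x)$. Dominated convergence and (6) give

$$
-\frac1N\log\varphi_{1,\sigma}\to U(v),\qquad \frac1N\log t^\star_{1,\sigma}\to D(v),\qquad v(x)=\int_0^xg. \tag{7}
$$

### 3.3 Slow switching and the crossover to power laws

Fix the games and an irreducible generator $Q$, and let $\mu=I+Q/T$. Let $Z=\{0=z_0<\dots<z_k=1\}$ be the set of zeros shared by all the flows $F_\sigma$. We say that the games are *in conflict* if

1. $F'_\sigma(z)\ne0$ for all $z\in Z$ and all $\sigma$;
2. $\min_\sigma F_\sigma(x)<0<\max_\sigma F_\sigma(x)$ for all $x\in[0,1]\setminus Z$.

In that case the slopes $F'_\sigma(z)$ take both signs at each $z\in Z$. The Perron eigenvalue $\Lambda_z(\vartheta)$ of $Q+\vartheta\operatorname{diag}(F'_\sigma(z))$ is then strictly convex, vanishes at $0$, and tends to infinity in both directions. Denote its other zero by $-\kappa_z$, with $\kappa_z=0$ for a double zero. Set

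$$
w_z=\begin{cases}\kappa_z,& z\in\{0,1\},\\ \kappa_z/2,& 0<z<1,\end{cases}
\qquad w=(w_{z_0},0,w_{z_1},0,\dots,0,w_{z_k}),
$$

and define $\theta=U(w)$ and $\theta^\star=D(w)$.

**Theorem 2.** *Fix the games and $Q$, and let $N\to\infty$ and $T=T_N\to\infty$.*

*(a) If $\log T=o(N)$, then (7) holds with the following $g$. Where all $s_\sigma(x)$ have the same strict sign, $-g(x)$ is the one of least modulus. Elsewhere $g(x)=0$.*

*(b) If the games are in conflict and $T=O(N)$, then*

$$
\varphi_{1,\sigma}=T^{-(\theta+o(1))N/T},\qquad t^\star_{1,\sigma}=N\,T^{(\theta^\star+o(1))N/T}. \tag{8}
$$

Under slow switching, then, barriers of order $N$ arise only where all environments agree. For games in conflict, the exponents depend on the games only through the slopes at the shared equilibria. When $N/T$ converges, (8) gives power laws in $N$. When $T=N^a$ with $0<a<1$, it gives stretched exponentials.

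The boundary exponent $\kappa_0$ is of the kind found in [6, 7]. Internal equilibria receive the factor $1/2$ because demographic noise takes over at distance $T^{-1/2}$ from them, compared with $T^{-1}$ at the boundaries.

## 4 Dynamics of multi-player games

### 4.1 A three-player game

The example of [3] has two environments $\sigma=\pm1$, with

$$
s_\sigma(x)=\sigma\beta\,(1-x/0.3)(1-x/0.7).
$$

The environment leaves state $\sigma$ with probability $1/(T\delta^\sigma)$ per step, so $T$ is the mean switching period. These games are in conflict. For two states, the equation $\det(Q-\kappa_z\operatorname{diag}F'_\sigma(z))=0$ gives

$$
\kappa_z=-\frac1{\delta^+F_+'(z)}-\frac1{\delta^-F_-'(z)}.
$$

The slopes at $0,\,0.3,\,0.7,\,1$ are $e^{\sigma\beta}-1$, $-0.4\sigma\beta$, $0.4\sigma\beta$ and $e^{-\sigma\beta}-1$. Put $\alpha=1/(e^\beta-1)$, $\lambda=5/(4\beta)$ and $d=1/\delta^--1/\delta^+$. Then

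$$
w=\big(1/\delta^-+\alpha d,\ 0,\ -\lambda d,\ 0,\ \lambda d,\ 0,\ 1/\delta^+-\alpha d\big).
$$

At $\delta^+=1/2$ this yields $\theta=0$ and $\theta^\star=2$, for every $\beta>0$. For $\delta^+\ge1/2$ it yields $\theta=\max\{0,(\lambda-\alpha)d-1/\delta^-\}$.

Let $\beta_c\approx0.464$ be the positive solution of $5(1-e^{-\beta})=4\beta$, equivalently $\lambda=\alpha+1$. There are two cases.

- For $\beta\ge\beta_c$, we find $\theta=\coth(\beta/2)\max\{0,-d\}$ for all $0<\delta^+<1$. This is non-increasing in $\delta^+$.
- For $0<\beta<\beta_c$, put $\delta_c=(\lambda-\alpha)/(2\lambda-2\alpha-1)$. Then $\theta=0$ on $[1/2,\delta_c]$ and $\theta>0$ on $(\delta_c,1)$. For example, $\delta_c\approx0.755$ at $\beta=1/4$.

Baron and Galla observed that the fixation probability increases with $\delta^+$ at $\beta=1/2$ and $\beta=1$. Both values lie above $\beta_c$. Below $\beta_c$, monotonicity fails for large $N$ throughout the range of Theorem 2(b).

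### 4.2 Dependence on the switching period

Karlin's theorem [13, Theorem 5.2] states that $\operatorname{spr}\big(M((1-\epsilon)I+\epsilon P)\big)$ is non-increasing in $\epsilon\in(0,1]$, for positive diagonal $M$ and irreducible stochastic $P$. For $\mu=I+Q/T$, the segment $\{H_i\le0\}$ therefore shrinks as $T$ grows. The sign of $g_i$ is opposite to that of the averaged drift and does not depend on $T$.

Slower switching thus flattens every slope of $V$ and leaves its turning points in place. If $V$ has a single internal well, $D(V)$ is the smaller of the two climbs out of it, and so is non-increasing in $T$. When there are many wells, rising and falling slopes flatten at different speeds, and the next theorem shows how much freedom this allows.

**Theorem 3.** *Let $\Phi_1,\Phi_2$ be continuous functions on $[T_0,T_1]\subset(2,\infty)$, and let $\epsilon,\beta>0$. There exist $n$, a pair of $n$-player games and $c>0$ such that, for $\delta^\pm=1/2$ and every switching period $T\in[T_0,T_1]$,*

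$$
\Big|\lim_{N\to\infty}\frac{-\log\varphi_{1,\sigma}}{N}-2-c\,\Phi_1(T)\Big|\le c\epsilon,
\qquad
\Big|\lim_{N\to\infty}\frac{\log t^\star_{1,\sigma}}{N}-2-c\,\Phi_2(T)\Big|\le c\epsilon .
$$

In particular, with only two environments there is no bound on the number of locally optimal switching periods. The optima for probability and for speed can be placed independently. An analogous result for queues, with many reversals and a growing number of environmental states, appears in [14].

## 5 Conclusions and outlook

Up to a factor $e^{O(L)}$, a switching multi-player game behaves like a single birth-death process whose potential can be computed level by level. For games in conflict and $1\ll T=O(N)$, this potential reduces to a finite list of numbers. For general games its dependence on the switching period can be essentially arbitrary.

Our proof does not give an explicit value of $C(n,m)$, so it does not replace the recursions of [2, 3] for small populations. We also do not determine the exact polynomial exponents for $T\gg N$, or for games that conflict on only part of the frequency range.

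# Supplementary Material

## S1 Passage rates and sojourn times

In this section the $\omega^\pm_{i,\sigma}$ and $\omega^0_{i,\sigma}$ may be any positive probabilities at the internal levels.

Choose *checkpoints* $0=j_0<j_1<\dots<j_J=N$, with $j_1=1$ and $j_{J-1}=N-1$. For $0<k<J$, *cell* $k$ consists of the states with level strictly between $j_{k-1}$ and $j_{k+1}$. A *visit* to $k$ begins when the chain starts on $j_k$ or arrives there from another checkpoint. It ends when the chain leaves cell $k$.

Assume there are $\eta\in(0,1/2]$ and $\tau>0$ such that, from every state on every internal checkpoint:

- **(H1)** any prescribed state on the same checkpoint is hit before the cell is left, with probability at least $\eta$;
- **(H2)** the cell is left through each of its two ends with probability at least $\eta$;
- **(H3)** the mean time to leave the cell lies in $[\eta\tau,\tau/\eta]$.

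Fix $\sigma_*\in S$. The *recurrent chain* is obtained by merging level $0$ into one state that leads to $(1,\sigma_*)$, and level $N$ into one state that leads to $(N-1,\sigma_*)$. It is irreducible.

Let $q(a,b)$ be its long-run number of passages from $j_a$ to $j_b$ per step. Passages in the two directions alternate, so $q(a,b)=q(b,a)$. Put $q_k=q(k,k+1)$ and, for $a<b$,

$$
r(a,b)=r(b,a)=\sum_{a\le k<b}1/q_k.
$$

Visits to $k$ begin at rate $n_k=q_{k-1}+q_k$, and (H2) gives

$$
\eta\, n_k\le q_{k-1},\,q_k\le n_k. \tag{S1}
$$

**Lemma 1.** *Start from any state on an internal checkpoint $k$. The following hold up to factors $(J/\eta)^{C}$, with $C$ absolute.*

*(a) For $b\ne k$, the probability $p(k,b)$ of reaching $j_b$ before a new visit to $k$ begins is $\approx1/(q_k\,r(k,b))$.*

*(b) For $a<k<b$, the probability of reaching $j_b$ before $j_a$ is $\approx r(a,k)/r(a,b)$. The complementary probability is $\approx r(k,b)/r(a,b)$.*

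*(c) For $0<l<J$, the mean time spent in visits to $l$ before absorption is*

$$
\approx\tau\, q_l\,\frac{r(0,k\wedge l)\,r(k\vee l,J)}{r(0,J)}.
$$

*Conditioning on fixation multiplies this by $\approx r(0,l)/r(0,k)$.*

*Proof.* We first show that

$$
\eta^2/r(a,b)\le q(a,b)\le J/r(a,b). \tag{S2}
$$

The upper bound follows from $q(a,b)\le\min_{a\le k<b}q_k$.

For the lower bound, choose a state $u_k$ on each checkpoint. Let $c(u,u')$ be the mean time for the recurrent chain to go from $u$ to $u'$ and back. It satisfies the triangle inequality. By the renewal theorem, $1/c(u,u')$ is the rate of passages from $u$ to $u'$.

Cut the trajectory into cycles at the completions of passages from $j_k$ to $j_{k+1}$. Cycles occur at rate $q_k$. Each starts on $j_{k+1}$ and later reaches $j_k$. By (H1), given the past, a cycle hits $u_{k+1}$ and then $u_k$ with probability at least $\eta^2$. (At a merged end state the hit is automatic.) Hence $1/c(u_k,u_{k+1})\ge\eta^2q_k$. The triangle inequality now gives $q(a,b)\ge1/c(u_a,u_b)\ge\eta^2/r(a,b)$.

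(a) The ratio $q(k,b)/n_k$ is an average of $p(k,b)$ over starting states on $j_k$. By (H1), the values for different starting states differ by a factor of at most $1/\eta$. Now apply (S1) and (S2).

(b) Let $G$ be the mean number of visits to $k$ before $j_a$ or $j_b$ is reached. Summing over visits, the two exit probabilities are $\approx G\,p(k,b)$ and $\approx G\,p(k,a)$. They add up to one, so

$$
G\approx q_k\,r(a,k)\,r(k,b)/r(a,b). \tag{S3}
$$

Substituting this back proves (b).

(c) By (b), the probability of ever reaching $j_l$ is $\approx r(0,k)/r(0,l)$ if $k\le l$, and $\approx r(k,J)/r(l,J)$ if $k\ge l$. Multiply by the number of visits to $l$, given by (S3) with $a=0$ and $b=J$, and use (H3).

Conditioning weights each step by the fixation probability of the current state, divided by that of the initial state. In cell $l$, the former is an average of values on internal checkpoints among $l-1,l,l+1$. By (b) and (S1), all these values are $\approx r(0,l)/r(0,J)$. ∎

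## S2 Spanning forests and the proof of Theorem 1

Take every level as a checkpoint. Since $\mu$ is irreducible, (H1)–(H3) hold with $\tau=1$ and $\eta=e^{-2mL}$. As $J=N\le e^L$, the errors in Lemma 1 are $e^{O(L)}$. Throughout this section, implied constants depend only on $n$ and $m$. Relations (4) and (5) will follow once we prove

$$
\log q_j=\text{const}-V(j)+O(L),\qquad 0\le j<N, \tag{S4}
$$

where the constant does not depend on $j$.

### S2.1 Factorisation of the tree weights

We use the Markov chain tree theorem [15, Ch. 6, Lemma 3.1]. It states that the stationary probability of a state $u$ in an irreducible finite chain is proportional to the following weight $W(u)$. Give every state other than $u$ one outgoing arrow, in such a way that there is no cycle. Multiply the transition probabilities of the arrows, and sum over all such choices.

Let $Y^+_{j}$ be the total weight of the acyclic choices of one arrow from each state on levels $0,\dots,j$. Define $Y^-_j$ in the same way for levels $j,\dots,N$. Then, for $0<j<N$,

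$$
\eta\,Y^+_{j-1}Y^-_{j+1}\le W(j,\sigma)\le Y^+_{j-1}Y^-_{j+1}.
$$

For the upper bound, restrict a tree to the two sides of level $j$, and note that the arrows out of level $j$ have total weight at most one. For the lower bound, join any two acyclic choices by a fixed tree inside level $j$ directed towards $\sigma$.

The rate $q_j$ is the stationary flux from level $j$ to $j+1$. It is within a factor $e^{2L}$ of the stationary mass of level $j$. Thus

$$
\log q_j=\text{const}+\log Y^+_{j-1}+\log Y^-_{j+1}+O(L). \tag{S5}
$$

### S2.2 Transfer matrices

An acyclic choice on levels $0,\dots,i$ defines a map $\psi_i:S\to S$. Following the arrows from $(i,\sigma)$, one first enters level $i+1$ at $(i+1,\psi_i(\sigma))$. At level $0$ we use the constant map $\psi_*\equiv\sigma_*$. An arrow into a merged end state is split into parallel arrows according to the next environment, which changes no total weight.

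Now add the arrows out of level $i$ to a choice on the lower levels. An arrow down to $(i-1,\sigma')$ leads back to $(i,\psi_{i-1}(\sigma'))$. So $\psi_{i-1}$ and the new arrows determine whether a cycle is created, and otherwise they determine $\psi_i$.

Let $\mathsf T_i(\psi,\psi')$ be the total weight of the choices on level $i$ that create no cycle and lead from $\psi$ to $\psi'$. Then

$$
Y^+_j=(\mathsf T_1\cdots\mathsf T_j\mathbf 1)(\psi_*).
$$

The row sums of $\mathsf T_i$ are at most one, and its positive entries are at least $\eta$. Its pattern of positive entries depends only on that of $\mu$.

Moreover, $\mathsf T_i(\psi,\psi_*)\ge\eta$ for every $\psi$. To see this, choose $\sigma_0$ with $\mu_{\sigma_0\sigma_*}>0$. Direct a tree inside level $i$ towards $\sigma_0$, and add the arrow $(i,\sigma_0)\to(i+1,\sigma_*)$.

Restrict $\mathsf T_i$ to the maps reachable from $\psi_*$. The restriction is irreducible. Let $\lambda_i^+\in[\eta,1]$ be its Perron eigenvalue, and $\xi_i$ its positive right eigenvector with $\xi_i(\psi_*)=1$. If $\mathsf T_i(\psi,\psi')>0$, the eigenvalue equation gives $\xi_i(\psi)\ge\eta\,\xi_i(\psi')$. There are at most $m^m$ maps, so

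$$
|\log\xi_i(\psi)|\le m^m\log(1/\eta)=O(L). \tag{S6}
$$

Put $\Delta_i=\max_\psi|\log\xi_{i+1}(\psi)-\log\xi_i(\psi)|$, so that $e^{-\Delta_i}\xi_i\le\xi_{i+1}\le e^{\Delta_i}\xi_i$. Compare $\mathbf 1$ with $\xi_j$ by (S6), and apply the non-negative matrices from right to left. This gives

$$
\Big|\log Y^+_j-\sum_{i=1}^{j}\log\lambda_i^+\Big|\le\sum_{i=1}^{j-1}\Delta_i+O(L). \tag{S7}
$$

**Lemma 2.** $\sum_{i=1}^{N-2}\Delta_i=O(L)$.

*Proof.* The real field with exponentiation is o-minimal [16]. We use the following consequence of the monotonicity and uniform finiteness theorems [17, Ch. 3]. If a real function $f(y;\mathbf p)$ is first-order definable from arithmetic, order and $\exp$, then there is $K$ such that, for every $\mathbf p$, the domain of $f(\cdot\,;\mathbf p)$ splits into at most $K$ points and intervals on which $f(\cdot\,;\mathbf p)$ is monotone.

Fix $n$, $m$ and the pattern of positive entries of $\mu$. Let $\mathbf p$ consist of $N$, the entries of $\mu$ and the $nm$ coefficients of the polynomials $i\mapsto s_{i,\sigma}$, all regarded as real parameters. Formula (1) defines $\mathsf T_i$ for real $i\in[1,N-1]$, with the same positive entries. Its unique normalised positive eigenvector is definable.

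Each function $i\mapsto\log\xi_i(\psi)$ therefore has a number of monotone pieces that is bounded independently of $\mathbf p$. By (S6), its variation along the integers is $O(L)$. There are finitely many maps $\psi$ and finitely many patterns, which proves the lemma. ∎

The mirror-image construction applies to $Y^-$, with eigenvalues $\lambda_i^-$. Combining (S5), (S7) and Lemma 2, and using (S1) for $j=0$, we obtain

$$
\log q_j=\text{const}-\sum_{i=1}^{j}\log(\lambda_i^-/\lambda_i^+)+O(L). \tag{S8}
$$

### S2.3 Identification of the eigenvalue ratio

It remains to show that $\gamma=\lambda_i^-/\lambda_i^+$ equals $e^{g_i}$. Fix $i$, and consider a chain on levels $0,\dots,2\ell$ that uses the probabilities of level $i$ at every internal level. Let $h_\ell$ be its probability of reaching $2\ell$ before $0$, from a state on level $\ell$.

For this chain all the $\Delta$'s vanish, so (S8) holds with an error independent of $\ell$. Lemma 1(b) then gives

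$$
\log\frac{h_\ell}{1-h_\ell}=-\ell\log\gamma+O(\log\ell)\qquad(\ell\to\infty),
$$

with constants depending on the fixed probabilities.

We now compute the same quantity by optional stopping. Write $(X_t,\sigma_t)$ for the chain.

If $g_i\ne0$, let $y>0$ satisfy $\operatorname{diag}(M_{i,\sigma}(g_i))\,\mu y=y$. Then $e^{g_i(X_t-\ell)}y_{\sigma_t}$ is a martingale until absorption. Hence $h_\ell e^{g_i\ell}+(1-h_\ell)e^{-g_i\ell}$ stays between two positive constants. It follows that $\log(h_\ell/(1-h_\ell))=-g_i\ell+O(1)$.

If $g_i=0$, the averaged drift vanishes, so $(I-\mu)y=\omega_i^+-\omega_i^-$ has a solution. Then $X_t+y_{\sigma_t}$ is a martingale, and $h_\ell\to1/2$.

In both cases $\log\gamma=g_i$. This proves (S4), and hence (4) and (5).

Finally, each $R(a,b)$ is within a factor $N$ of its largest term, and $R(0,j)R(j,N)/R(0,N)$ is within a factor two of $\min\{R(0,j),R(j,N)\}$. Since $|g_j|\le L$, relation (6) follows. ∎

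## S3 Proof of Theorem 2

Constants may now depend on the games and on $Q$.

### S3.1 The exponential scale

Let $i/N\to x\in(0,1)$. Since $\mu\to I$, the function $H_i$ converges to $\log\max_\sigma M_\sigma$, where $M_\sigma$ is the limit of $M_{i,\sigma}$. Consider the intersection over $\sigma$ of the segments between $0$ and $-s_\sigma(x)$. The limit function is negative in its interior and positive outside it.

This intersection is the segment between $0$ and the $g(x)$ of part (a). Hence $g_i\to g(x)$. By (3) and dominated convergence, $\max_j|V(j)/N-v(j/N)|\to0$. Since $L=o(N)$, part (a) follows from (6).

### S3.2 The potential of games in conflict

Put $\nu=N/T$, which is bounded away from zero in part (b). Let $\varrho_z=T^{-1}$ for $z\in\{0,1\}$, and $\varrho_z=T^{-1/2}$ for internal $z\in Z$. For $x\in[0,1]$, let $z$ be a nearest point of $Z$, put $y=|x-z|$, and define

$$
\Psi(x)=-\kappa_z\log\max\{y,\varrho_z\}.
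$$

Up to an error $o(1)$, the function $\Psi/\log T$ passes monotonically between consecutive entries of $w$. Therefore

$$
U(\Psi)=(\theta+o(1))\log T,\qquad D(\Psi)=(\theta^\star+o(1))\log T. \tag{S9}
$$

**Lemma 3.** *Uniformly in $j$, we have $V(j)=\nu\,[\Psi(j/N)-\Psi(0)]+o(\nu\log T)$.*

*Proof.* Fix a large $K$ and consider three regions.

*The region $y\le K\varrho_z$.* At a boundary there are $O_K(\nu)$ levels, each with $g_i=O(1)$. At an internal $z$ all $s_\sigma(z)$ vanish, so (3) gives $g_i=O(y+1/N)$. In both cases $\sum|g_i|=O_K(\nu)$.

*The region $y\ge1/K$.* For fixed $\vartheta$, the quantity $T H_i(\vartheta/T)$ converges uniformly to the Perron eigenvalue of $Q+\vartheta\operatorname{diag}F_\sigma(x)$. This eigenvalue is at least $\max_\sigma(Q_{\sigma\sigma}+\vartheta F_\sigma(x))$. By conflict and compactness, it is uniformly positive at $\vartheta=\pm\vartheta_K$ for some $\vartheta_K$. Hence $|g_i|\le\vartheta_K/T$, and again $\sum|g_i|=O_K(\nu)$.

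*The region $K\varrho_z<y<1/K$.* Put $g=\vartheta/(T(x-z))$. We have

$$
\omega^+-\omega^-=F_\sigma(x)+O(x(1-x)/N),\qquad \omega^++\omega^-=O(x(1-x)).
$$

For fixed $\vartheta$, a Taylor expansion therefore gives

$$
M_{i,\sigma}(g)=1+T^{-1}\big[\vartheta F_\sigma'(z)+O(1/K)+o(1)\big].
$$

So $TH_i(g)\to\Lambda_z(\vartheta)$ uniformly, as $N\to\infty$ and then $K\to\infty$. Take a small $\epsilon>0$ and test the sign at $\vartheta=-\kappa_z\pm\epsilon$. For large $K$ and $N$ this shows that

$$
|T(x-z)g_i+\kappa_z|\le\epsilon.
$$

Summing, the increments of $V$ in this region equal those of $\nu\Psi$ up to $O(\epsilon\nu\log T)+O(\nu)$.

The variation of $\Psi$ over the first two regions is $O_K(1)$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

It suffices to prove (8) along subsequences on which $\nu$ has a limit in $(0,\infty]$. If $\nu\to\infty$, then $L=O(\log\nu+\log T)=o(\nu\log T)$. In that case (8) follows from (6), Lemma 3 and (S9).

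### S3.3 A bounded number of switches per generation

Suppose that $\nu\to\nu_0\in(0,\infty)$. The error in Theorem 1 is now of the same order as the main term, so we apply Lemma 1 with fewer checkpoints. We may replace $T$ by $N$ in $\varrho_z$, which changes $\Psi$ by $O(1)$.

Choose $y_0$ smaller than a quarter of every gap in $Z$, and such that no $F_\sigma$ vanishes at a distance in $(0,y_0]$ from $Z$. The internal checkpoints are the levels $\lfloor N(z\pm2^k\varrho_z)\rfloor$ in $(0,N)$, with $z\in Z$, $k\ge0$ and $2^k\varrho_z\le y_0$. There are $O(\log N)$ of them.

**Lemma 4.** *For large $N$, (H1)–(H3) hold with $\tau=N$ and with $\eta$ independent of $N$.*

*Proof.* Take any sequence of cells, and of starting states in them, with $N\to\infty$. Let $y_N=2^k\varrho_z$ be the distance that defines the checkpoint. Measure time in units of $N$ steps, so that the environment converges to the chain with generator $\nu_0Q$.

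Along a subsequence, $z$ and the initial environment are fixed, the rescaled cell and starting point converge, and one of four cases occurs. In each case the limit is taken given the environmental path.

1. If $y_N$ has a positive limit, $i/N$ converges to the solution of $\dot x=F_{\sigma(t)}(x)$.
2. If $y_N\to0$ and $y_N/\varrho_z\to\infty$, then $(i/N-z)/y_N$ converges to the solution of $\dot x=F'_{\sigma(t)}(z)\,x$.
3. If $z$ is internal and $y_N/\varrho_z$ is constant, then $\sqrt N(i/N-z)$ converges to the diffusion $dx=F'_{\sigma(t)}(z)\,x\,dt+\sqrt{2z(1-z)}\,dB_t$.
4. If $z\in\{0,1\}$ and $y_N/\varrho_z$ is constant, the number of individuals of the rare type converges to a linear birth-death process with positive rates.

These are the standard limits obtained from the jump rates, or from the first two moments of the steps, between successive switches [18]. In case 2 the rescaled variance per unit time is $O(1/(Ny_N^2))$ at an internal point and $O(1/(Ny_N))$ at a boundary, so it vanishes.

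In cases 1 and 2, at every point of a neighbourhood of the closed limiting cell, some environment moves the population up and some environment moves it down. By compactness, a finite schedule of environments drives it beyond either chosen end of the cell. No velocity vanishes at the checkpoint. So, starting there and staying in the cell, a schedule can also move the population slightly upstream for a prescribed $\sigma'$, and then across the checkpoint in environment $\sigma'$.

A switch that $Q$ does not permit is replaced by a rapid sequence of permitted ones. Small perturbations of the switching times have the same effect, and together they have positive probability.

In case 3 the same events have positive probability, because the diffusion has full support given the environment. In case 4 they are realised by finitely many prescribed jumps.

The population moves by unit steps, so crossing the checkpoint in environment $\sigma'$ means hitting $(j_k,\sigma')$. Hence the probabilities in (H1) and (H2) cannot tend to zero along any sequence.

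The same argument gives constants $c,C>0$ such that, from any state, the cell is left within $CN$ steps with probability at least $c$. This yields the upper bound in (H3). The lower bound holds because each limit process, started at the checkpoint, stays in the cell for a positive time. ∎

The errors in Lemma 1 are now powers of $\log N$. It remains to find the $q_k$.

For real $\vartheta$, let $e_\sigma>0$ be the right Perron vector of $\nu_0Q+\vartheta\operatorname{diag}F'_\sigma(z)$. Its eigenvalue is $\ell(\vartheta)=\nu_0\Lambda_z(\vartheta/\nu_0)$, whose zeros are $0$ and $\zeta=-\nu_0\kappa_z$. Let $f(i,\sigma)=y^\vartheta e_\sigma$, and let $P$ be the transition operator of the chain. For $y$ large compared with $\varrho_z$, a Taylor expansion gives

$$
N(Pf-f)=f\cdot\big[\ell(\vartheta)+O(y+\varrho_z/y)+o(1)\big].
$$

For large $K$ and $N$, on $K\varrho_z\le y\le1/K$, the function $f$ thus defines a submartingale if $\ell(\vartheta)>0$, and a supermartingale if $\ell(\vartheta)<0$.

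Fix $\epsilon>0$ and write $\zeta^\pm=\max\{\pm\zeta,0\}$. Take $K$ large enough for the finitely many exponents used below. Let $a$ and $b$ be checkpoints in this range on the same side of $z$, with distance ratio $A=y_b/y_a>1$. We claim that

$$
cA^{-\zeta^+-\epsilon}\le p(a,b)\le CA^{-\zeta^++\epsilon},\qquad
cA^{-\zeta^--\epsilon}\le p(b,a)\le CA^{-\zeta^-+\epsilon}, \tag{S10}
$$

with constants depending on $\epsilon$.

For the first lower bound, take $\vartheta=\zeta^++\epsilon$, so that $\ell(\vartheta)>0$. A bounded number of checkpoints outward from $a$, the function $f$ exceeds twice its maximum on $a$. By (H2), the chain moves straight to that checkpoint with probability bounded below. If $b$ is met on the way, we are done. Otherwise, optional stopping shows that from there $b$ is reached before $a$ with probability at least $cA^{-\vartheta}$.

The first upper bound is trivial if $\zeta\le\epsilon$. Otherwise, apply optional stopping to the supermartingale with $\vartheta=\zeta-\epsilon$, started at the next checkpoint outward from $a$.

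The bounds on $p(b,a)$ follow in the same way, moving inward. They use $\vartheta=-\zeta^--\epsilon$ and, if $\zeta^->\epsilon$, also $\vartheta=-\zeta^-+\epsilon$.

Lemma 1(a) gives $q_a\,p(a,b)\approx q_b\,p(b,a)$. With (S10), this yields

$$
\log(q_b/q_a)=\nu_0\kappa_z\log A+O(\epsilon\log N)+o(\log N).
$$

Only boundedly many checkpoints lie outside these ranges, and neighbouring $q_k$ are comparable by (S1). Since $\epsilon$ is arbitrary, we have, uniformly in $k$,

$$
-\log q_k=\text{const}+\nu_0\Psi(j_k/N)+o(\log N).
$$

Apply Lemma 1(b) and (c) with a start on $j_1=1$, and sum over the $O(\log N)$ cells. We obtain

$$
\log\varphi_{1,\sigma}=-\nu_0U(\Psi)+o(\log N),\qquad \log(t^\star_{1,\sigma}/N)=\nu_0D(\Psi)+o(\log N).
$$

By (S9), this is (8). ∎

## S4 Construction of the games in Theorem 3

We first construct piecewise continuous selection profiles $s_\pm(x)$, and then approximate them by games.

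### S4.1 Nearly balanced environments

Both switching probabilities equal $2/T$. Put $u=T/2-2$, which ranges over a compact interval in $(-1,\infty)$. With $G_\sigma=M_\sigma(g)-1$, a direct calculation gives

$$
\det\big(I-\operatorname{diag}(M_\sigma)\mu\big)=\tfrac2T\,(uG_+G_--G_+-G_-).
$$

Here $G_\sigma=F_\sigma g+\tfrac12B_\sigma g^2+O(g^3)$, with $B_\sigma=\omega^+_\sigma+\omega^-_\sigma$. After division by $g$, the determinant vanishes when

$$
F_++F_-+\big[\tfrac12(B_++B_-)-uF_+F_-\big]g+O(g^2)=0. \tag{S11}
$$

Let $I_1=[1/7,2/7]$ and $I_2=[5/7,6/7]$. For $x$ in either interval, (2) makes $F_\sigma(x)$ a diffeomorphic function of $s_\sigma(x)$, with range $(-x,1-x)$. We may therefore prescribe the flows freely within $[-1/8,1/8]$.

On $I_k$, let $f(x)=(x-\min I_k)/2$ and let $h$ be continuous. For small $c>0$, set

$$
F_\pm=\pm f-ch/2.
$$

Let $B(x)$ be the value of $(B_++B_-)/2$ at $c=0$. Since $f\le B$ and $f\le1/8$, we have $B+uf^2\ge7B/8>0$. By the implicit function theorem, (S11) has a root

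$$
g=\frac{c\,h(x)}{B(x)+uf(x)^2}+O(c^2), \tag{S12}
$$

uniformly in $x$ and $T$.

At this root the eigenvalue $1$ is the Perron eigenvalue, because the other eigenvalue is close to $1-4/T$. The root is zero exactly when the averaged drift is zero. So (S12) is the slope $g(x)$ in (7).

### S4.2 Density

As $h$ varies, the functions

$$
u\mapsto\int_{I_k}\frac{h(x)}{B(x)+uf(x)^2}\,dx
$$

form a dense subspace of the continuous functions of $u$. Indeed, suppose a finite signed measure $\chi$ annihilates them all. Then $\int(1+ub)^{-1}\chi(du)=0$ for every value $b$ of $f^2/B$. These values fill an interval $[0,b_0]$ with $b_0>0$. Expanding at $b=0$ shows that all moments of $\chi$ vanish, so $\chi=0$. Density follows from the Hahn–Banach theorem.

We can therefore choose $h$ on each $I_k$, and then a small $c$, such that $E_k(T)=\int_{I_k}g$ satisfies

$$
|E_k(T)-c\,\Phi_k(T)|\le c\epsilon/2\qquad\text{on }[T_0,T_1].
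$$

### S4.3 Assembly of the potential

On the other five sevenths of $[0,1]$, let $s_+=s_-$ be constant. There $g=-s_\pm$ for every $T$. Choose the constants so that the increments of $v=\int g$ over the seven intervals are

$$
1,\quad E_1(T),\quad 1,\quad -5,\quad 1,\quad E_2(T),\quad 1.
$$

On $I_1$ and $I_2$ the function $v$ varies by only $O(c)$. For small $c$, its maximum is thus at $3/7$. Its deepest well has its bottom at $4/7$ and its lower rim at $1$. Hence

$$
U(v)=2+E_1(T),\qquad D(v)=2+E_2(T).
$$

Finally, take $b_{j,\sigma}=1$ and $a_{j,\sigma}=1+\beta^{-1}s_\sigma(j/(n-1))$. By (2), the selection profiles of these games are the Bernstein polynomials of $s_\pm$. They are uniformly bounded, and they converge as $n\to\infty$ except possibly at the six junctions.

The zero $g$ is jointly continuous in the selection coefficients and $T$, and it obeys (3). By dominated convergence, the potentials of these games converge to $v$ uniformly in $x$ and $T$. For large $n$, both $U$ and $D$ change by at most $c\epsilon/2$. Relation (7) completes the proof. ∎
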